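# The Initial Plateau of Predictive Coding in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive coding is a local alternative to backpropagation. In experiments with small initial weights, it leaves the initial plateau of the training loss much sooner. We determine the length of this plateau for linear networks with $L\ge3$ layers, trained with a constant step-size from generic weights of order $\varepsilon$. Backpropagation needs at least of order $\varepsilon^{2-L}$ iterations. For scalar outputs, predictive coding stays near the zero predictor for $(c+o(1))\log^{L-2}(1/\varepsilon)$ iterations and then moves abruptly to the least squares solution. The constant $c$ is explicit, and the exponent becomes $4/3$ when $L=3$. For several outputs and noiseless targets, the training time is still polylogarithmic. The advantage does not persist at all depths. In networks of width one and depth $\varepsilon^{-\alpha}$, the plateau length is that of backpropagation raised to the power $2\alpha/(2+\alpha)+o(1)$, so predictive coding is the slower method for $\alpha>2$.

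## 1 Introduction

Predictive coding (PC) began as a model of cortical computation (Rao and Ballard, 1999) and is now a leading candidate for training deep networks with local updates (Whittington and Bogacz, 2017). Each iteration first adjusts the hidden activities to minimize an energy, the sum of the squared prediction errors of all layers. It then takes a gradient step on the weights. The inference phase makes an iteration more expensive than one of backpropagation (BP). Whether PC needs fewer iterations in return is therefore a central question, and the empirical evidence is mixed (Alonso et al., 2022; Song et al., 2024).

The clearest gains appear at small initialization. Innocenti et al. (2024) prove that the origin, a degenerate saddle of the loss of a deep linear network, is a strict saddle of the energy. They predict that PC escapes faster than BP at the same step-size, with an advantage that grows with depth. Their experiments indeed show a much shorter plateau in the training loss.

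Strictness of the saddle does not prove this effect. The unstable directions at the origin involve only the last layer, and following them lowers the energy while the network output stays at zero. It has remained open how long PC takes to lower the *loss*, and whether its advantage keeps growing with depth.

### 1.1 Contributions

We study linear networks with exact inference and a constant step-size. Write $\Lambda=\log(1/\varepsilon)$, where $\varepsilon$ is the scale of the initial weights.

- *How long is the plateau?* For scalar outputs, its length is an explicit multiple of $\Lambda^{L-2}$ if $L\ge4$, and of $\Lambda^{4/3}$ if $L=3$. The energy has fallen after order $\Lambda$ iterations, so escaping the saddle takes a vanishing fraction of this time. (Theorem 2)
- *Does the speed-up survive with several outputs?* For noiseless targets and a wide first layer, the time needed to fit all outputs lies between orders $\Lambda^{L-2}$ and $\Lambda^{L-1}$. (Theorem 3)
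- *Does depth always favor PC?* No. For networks of width one, the ranking of the two methods reverses at depth $\varepsilon^{-2+o(1)}$. (Theorem 4)

### 1.2 Related Work

*Theory of Predictive Coding:* The closest work is Innocenti et al. (2024), from which we take the closed form (1) of the energy. Alonso et al. (2022) relate PC to implicit gradient descent, and Frieder and Lukasiewicz (2022) study convergence and non-convergence of its dynamics. Oliviers et al. (2026) analyze its sample efficiency. Innocenti et al. (2026) show that PC approaches BP in stable wide parametrizations, and single out fast saddle-to-saddle dynamics as the only regime with a demonstrated potential benefit. We know of no published bound on the number of iterations that PC needs in this regime.

*Plateaus of Backpropagation:* The time scale $\varepsilon^{2-L}$ appears in Saxe et al. (2014) and Jacot et al. (2021). Shamir (2019) proves that the training time in networks of width one can be exponential in the depth.

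*Layer Imbalance:* The gradient flow of the loss conserves the imbalance between consecutive layers (Arora et al., 2018; Du et al., 2018). Ji and Telgarsky (2019) deduce from this that the layers align and have approximately low rank, and our estimate (10) is a one-sided version of their argument. Clara et al. (2025) compute the drift of the imbalance, including its discretization term, when Gaussian weight noise is integrated out of a diagonal network, and show that it contracts. Lemma 1 carries out the corresponding computation for PC, where the imbalance grows. Such growth was observed empirically by Kinghorn et al. (2022).

### 1.3 Organization

Section 2 defines the algorithm and establishes its basic properties. Section 3 treats fixed depth and Section 4 growing depth. Section 5 discusses what remains open. All proofs are in Appendices A to C.

### 1.4 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $i$-th largest singular value and eigenvalue are $\sigma_i$ and $\lambda_i$, and $\preceq$ is the semidefinite order. We abbreviate $W_{L:\ell}=W_L\cdots W_\ell$, with $W_{L:L+1}=I$. The iteration index $k$ is often omitted. In that case $a^+$ denotes the next value of $a$, and $\Delta a=a^+-a$.

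## 2 Learning Linear Networks with Predictive Coding

The columns of $X\in\mathbb R^{d_0\times n}$ and $Y\in\mathbb R^{q\times n}$ hold the inputs and targets, scaled by $n^{-1/2}$. The network has parameters $\theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, where $L\ge3$, $d_L=q$, and all hidden widths are at least $q$. Its residual and loss are
$$R=Y-W_{L:1}X,\qquad \mathcal L=\tfrac12\|R\|_F^2 .$$
BP is gradient descent on $\mathcal L$. Both algorithms read and modify $W_1$ only on the column space of $X$, so we may assume that $\mu=\lambda_{d_0}(XX^\top)>0$. Let $P$ be the orthogonal projection onto the row space of $X$. The least squares fit is then $YP$.

PC sets $Z_0=X$ and $Z_L=Y$, and chooses the activities $Z_1,\dots,Z_{L-1}$ to minimize
$$\frac12\sum_{\ell=1}^L\|E_\ell\|_F^2,\qquad E_\ell=Z_\ell-W_\ell Z_{\ell-1}.$$
The minimal value $F(\theta)$ is the *energy*. From now on, $Z_\ell$ and $E_\ell$ refer to the minimizer. It satisfies $E_\ell=W_{\ell+1}^\top E_{\ell+1}$, and telescoping gives $R=\sum_\ell W_{L:\ell+1}E_\ell$. Hence, as in Theorem 1 of Innocenti et al. (2024),
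$$E_\ell=W_{L:\ell+1}^\top S^{-1}R,\qquad F=\tfrac12\operatorname{Tr}(R^\top S^{-1}R),\qquad S=\sum_{\ell=1}^LW_{L:\ell+1}W_{L:\ell+1}^\top .\tag{1}$$
The matrix $S$ is the covariance of the output when standard normal noise is added to each layer. The weights follow gradient descent on $F$ with step-size $h>0$:
$$W_\ell^+=W_\ell+hG_\ell,\qquad G_\ell=E_\ell Z_{\ell-1}^\top .\tag{2}$$

By (1), the energy can fall because $R$ shrinks or because $S$ grows. To separate the two effects, we track the error accumulated in each layer and the imbalance between consecutive layers,
$$p_\ell=\|E_\ell\|_F^2,\qquad J_\ell(k)=h\sum_{j<k}p_\ell(j),\qquad D_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top .$$

**Lemma 1.** *Let $M\ge\max\{\|X\|,\|Y\|,\sqrt{2F(0)}\}$ and $h\le(L^2M)^{-2}$. Suppose $D_\ell(0)\succeq-\delta^2I$ for all $\ell<L$, where $0\le\delta\le L^{-2}$. Then, at every iteration:*

*(a) $\|Z_\ell\|\le L^2M$ for all $\ell$, and $F^+\le F-\frac h2\sum_\ell\|G_\ell\|_F^2$.*

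*(b) $D_\ell^+\succeq D_\ell+hE_\ell E_\ell^\top$ for all $\ell<L$.*

*(c) For each $\ell$, the quantity $\|W_\ell\|_F^2-\|W_1\|_F^2-2\sum_{j<\ell}J_j$ differs from its initial value by at most $1$.*

Thus, error accumulated in one layer is added to the squared norm of every layer above it. This enlarges $S$ and slows down all later updates.

## 3 Length of the Plateau at Small Initialization

In this section the data, the architecture and a direction $\bar\theta=(\bar W_1,\dots,\bar W_L)$ are fixed. We also fix a step-size
$$h\le(L^2M)^{-2},\qquad M=2\max\{\|X\|,\|Y\|_F\}.$$
Training starts from $\theta(0)=\varepsilon\bar\theta$, and we let $\varepsilon\to0$.

While all weights are $O(\varepsilon)$, the gradient of $\mathcal L$ is $O(\varepsilon^{L-1})$. BP therefore keeps the output at size $O(\varepsilon^L)$ for at least a constant multiple of $\varepsilon^{2-L}$ iterations.

### 3.1 Scalar Outputs

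Let $q=1$, and write $y=Y^\top$, $f=(W_{L:1}X)^\top$ and $r=y-f$. We assume that
$$\bar W_{L:2}\,\phi>0\quad\text{and}\quad\phi^\top\bar W_1Xy>0\qquad\text{for some }\phi\in\mathbb R^{d_1}.\tag{3}$$
If $Xy\ne0$ and $d_1\ge2$, then $\bar W_{L:2}^\top$ and $\bar W_1Xy$ are linearly independent for almost every $\bar\theta$. Condition (3) then holds almost surely under any initialization with a density. Define
$$T_\varepsilon=\frac1{h|y|^2}\cdot\begin{cases}\dfrac14\left(\dfrac{3|y|^2}{|Xy|}\,\Lambda\right)^{4/3},&L=3,\\[3mm] c_L\,\Lambda^{L-2},&L\ge4,\end{cases}
\qquad c_L=2^{L-3}\int_0^1\prod_{i=0}^{L-4}(u+i)\,\mathrm du .$$
The first constants are $c_4=1$, $c_5=10/3$ and $c_6=18$.

**Theorem 2.** *Assume (3) and fix $\kappa\in(0,1)$. The recursion (2) satisfies the following as $\varepsilon\to0$.*

*(a) $\max_{k\le(1-\kappa)T_\varepsilon}|f(k)|\to0$.*

*(b) $\sup_{k\ge(1+\kappa)T_\varepsilon}|f(k)-Py|\to0$. Moreover, for each sufficiently small $\varepsilon$, $f(k)\to Py$ as $k\to\infty$.*

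*(c) $F(k)=O(\Lambda/k)$, uniformly over $1\le k\le T_\varepsilon$.*

The targets may be noisy, and no balancedness is required of $\bar\theta$. For $L\ge4$, the leading term of the plateau length does not depend on the widths, the direction $\bar\theta$, or even the inputs.

The exponent has a simple explanation. While it is small, layer $\ell\ge3$ grows like $\varepsilon\exp(J_\ell)$, so it must accumulate an error of about $\Lambda$ to reach order one. Only then does it pass an appreciable error to the layer below, and the layers switch on from the top down. By Lemma 1(c), the layers above the one currently growing have squared norm of order $\Lambda$, so each stage takes a factor $\Lambda$ longer than the previous one. Layer 3 is reached in stage $L-2$. The two lowest layers then amplify each other through $Xy$, and for $L\ge4$ this takes a negligible share of the time.

### 3.2 Generalizing to Several Outputs

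With several outputs, the singular directions of a layer grow at different speeds. We show that all of them nevertheless switch on within the same stage.

**Theorem 3.** *Suppose $Y=YP$ has rank $q$, and $d_1\ge d_0+q$. For almost every $\bar\theta$ there are constants $c,C>0$ such that, for all sufficiently small $\varepsilon$,*
$$\|W_{L:1}(k)X\|\le\varepsilon\quad\text{for }k\le c\Lambda^{L-2},\qquad\qquad \mathcal L(k)\le\frac{C\Lambda^{L-1}}k\quad\text{for }1\le k\le\Lambda^L .$$

PC therefore reaches any fixed accuracy within $O(\Lambda^{L-1})$ iterations. This count includes all intermediate plateaus at predictors of lower rank.

## 4 Very Deep Networks

The constant $c_L$ grows factorially, which suggests that the comparison changes when the depth grows as well. We work in networks of width one, with $X=Y=1$ and all weights initialized to $\varepsilon$. Let $T_{\rm PC}$ and $T_{\rm BP}$ be the first iterations at which the respective outputs are at least $1/2$.

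**Theorem 4.** *As $L\to\infty$, uniformly over $\varepsilon\in(0,1/2]$ and $h\in(0,L^{-4}]$,*
$$\log(hT_{\rm BP})=(1+o(1))\,L\Lambda,\qquad\log(hT_{\rm PC})=(1+o(1))\,L\Lambda\cdot\frac{2\log(L\Lambda)}{2\Lambda+\log(L\Lambda)} .$$

Take $h=L^{-4}$. If $L=\lceil\varepsilon^{-\alpha}\rceil$ and $\varepsilon\to0$, then
$$T_{\rm PC}=T_{\rm BP}^{\,2\alpha/(2+\alpha)+o(1)} .$$
PC is faster for $\alpha<2$ and slower for $\alpha>2$. For fixed $\varepsilon$ and $L\to\infty$, we obtain $T_{\rm PC}=T_{\rm BP}^{2+o(1)}$. Read as a statement about the training loss, the prediction that the advantage of PC grows with depth therefore fails at large depth, for every initialization scale $\varepsilon\le1/2$.

In this last regime, PC fits the target by inflating a few upper layers until their product offsets the many small lower ones. The factor $S$ that slows the updates is essentially the square of that product.

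## 5 Conclusion and Outlook

At fixed depth, PC replaces a plateau that is polynomial in $1/\varepsilon$ by one that is polylogarithmic. Its length is set by the successive growth of the layers and the imbalance that this growth leaves behind. At large depth, the same imbalance makes PC slower than BP.

Theorem 3 leaves a gap of one factor $\Lambda$ and does not cover noisy targets. Theorem 4 is proved only for width one. All results count weight updates under exact inference, so they do not compare the total computational cost of the two methods. Inexact inference, adaptive step-sizes and nonlinear activations remain to be treated.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 1

We prove (a) and (b) together by induction. Suppose that $F\le F(0)$ and $D_\ell\succeq-\delta^2I$ at the current iteration. Then $\|E_\ell\|\le M$, and $|W_\ell^\top z|\le|W_{\ell+1}z|+\delta|z|$ for every $z$.

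Fix a unit vector $x\in\mathbb R^n$ and set $\zeta_\ell=|Z_\ell x|$. For $0<\ell<L$,
$$\zeta_\ell^2=\langle W_\ell^\top Z_\ell x,Z_{\ell-1}x\rangle+\langle Z_\ell x,E_\ell x\rangle\le(\zeta_{\ell+1}+M+\delta\zeta_\ell)\,\zeta_{\ell-1}+M\zeta_\ell .$$
The inequality $\zeta^2\le a+M\zeta$ implies $\zeta\le\sqrt a+M$. By the AM/GM inequality,
$$\zeta_\ell\le\tfrac12(\zeta_{\ell+1}+\zeta_{\ell-1})+m,\qquad m=\tfrac12(3M+\delta\bar\zeta),\qquad\bar\zeta=\max_\ell\zeta_\ell .$$
So the sequence $\zeta_\ell-m\,\ell(L-\ell)$ is convex, and it is at most $M$ at both ends. This gives $\bar\zeta\le M+mL^2/4\le M+3L^2M/8+\bar\zeta/8$, whence $\bar\zeta\le L^2M$. In particular, $h\|Z_\ell\|^2\le1$ for every $\ell$.

Using the old activities with the new weights yields
$$F^+\le\frac12\sum_\ell\|E_\ell(I-hZ_{\ell-1}^\top Z_{\ell-1})\|_F^2\le F-\frac h2\sum_\ell\|G_\ell\|_F^2 ,$$
which proves (a). Next, $W_{\ell+1}^\top G_{\ell+1}=E_\ell Z_\ell^\top$ and $G_\ell W_\ell^\top=E_\ell(Z_\ell-E_\ell)^\top$, so
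$$\Delta D_\ell=2hE_\ell E_\ell^\top+h^2\big(G_{\ell+1}^\top G_{\ell+1}-G_\ell G_\ell^\top\big).$$
Since $hG_\ell G_\ell^\top\preceq E_\ell E_\ell^\top$, this proves (b) and closes the induction.

For (c), take traces in the last display and sum over the layers below $\ell$ and over the iterations. The second-order terms telescope to $h^2\sum_k(\|G_\ell\|_F^2-\|G_1\|_F^2)$. By (a), this has absolute value at most $2hF(0)\le1$. ∎

We record three facts for later use. Under the assumptions of Lemma 1, $\Delta J_\ell\le hM^2\le1$ and $\|\Delta W_\ell\|\le\sqrt{2hF(0)}\le1/2$. Further, iterating the identity $\langle W_{\ell+1},G_{\ell+1}\rangle=\langle E_\ell,Z_\ell\rangle=p_\ell+\langle W_\ell,G_\ell\rangle$ gives
$$\langle W_\ell,G_\ell\rangle=\langle S^{-1}R,\,W_{L:1}X\rangle+\sum_{j<\ell}p_j .\tag{4}$$

## Appendix B. Proofs for Section 3

### B.1 Preliminary Estimates

Throughout this appendix, $\varepsilon$ is sufficiently small. Constants $c,C>0$ and those implicit in $O(\cdot)$ and $\asymp$ may depend on everything except $\varepsilon$ and $k$. We write $\tilde O(a)$ for a quantity of norm at most $\Lambda^Ca$, and set
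$$k_*=\lceil\Lambda^L\rceil,\qquad\eta=\exp(-\log^2\Lambda).$$
Thus $\tilde O(\eta)=o(1)$, while $\varepsilon$ is smaller than every power of $\eta$.

*Norms.* Lemma 1 applies with $\delta=O(\varepsilon)$. The matrix $W_1$ stays bounded, because $W_1X=Z_1-E_1$ does and $\mu>0$. Parts (b) and (c) of the lemma therefore give, for all $k$,
$$\|W_j\|\le\|W_\ell\|+C\varepsilon\qquad(j\le\ell),\tag{5}$$
$$\|W_\ell\|_F^2=2\sum_{j<\ell}J_j+O(1),\qquad\|W_\ell\|_F^2\ge\sum_{j<\ell}J_j-C\varepsilon^2 .\tag{6}$$
Since $J_\ell(k)\le k$, all weights are $\tilde O(1)$ for $k\le k_*$.

The matrix $H=D_1-D_1(0)$ is non-decreasing and dominates $h\sum_{j<k}E_1E_1^\top$. By (2) and the Cauchy–Schwarz inequality, $|W_1^\top x|^2\le C\varepsilon^2|x|^2+Ck\,x^\top Hx$. Hence
$$W_2^\top W_2\preceq C\varepsilon^2I+C(k+1)H .\tag{7}$$

*Small layers.* Let $\ell\ge3$. For hidden layers, $Z_j=W_jZ_{j-1}+W_{j+1}^\top E_{j+1}$. Taking $j=\ell-1$ and $j=\ell-2$, and using (5), we find
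$$G_\ell=E_\ell E_\ell^\top W_\ell+E_\ell Z_{\ell-2}^\top W_{\ell-1}^\top,\qquad\|Z_{\ell-2}\|\le C(\|W_{\ell-1}\|+\varepsilon).\tag{8}$$
While $\|W_\ell\|\le\eta$, the quantity $\|W_\ell\|+\varepsilon$ thus grows by a factor of at most $1+hp_\ell+C\eta$ per iteration. As $J_\ell$ is non-decreasing,
$$\min\{\|W_\ell\|,\eta\}\le C\varepsilon\exp(J_\ell)\qquad(\ell\ge3,\ k\le k_*).\tag{9}$$

*Moving frames.* Put $U_L=I_q$. For $\ell=L,\dots,2$, choose $U_{\ell-1}\in\mathbb R^{d_{\ell-1}\times q}$ with orthonormal columns whose span contains the range of $W_\ell^\top U_\ell$. Define
$$\Pi_\ell=U_\ell U_\ell^\top,\qquad B_\ell=U_\ell^\top W_\ell,\qquad N_\ell=(I-\Pi_\ell)W_\ell .$$
By downward induction, $E_\ell=\Pi_\ell E_\ell$. If $x$ is a unit vector with $\Pi_\ell x=0$, then $W_{\ell+1}x=N_{\ell+1}x$, so $|W_\ell^\top x|^2\le\|N_{\ell+1}\|^2+\delta^2$. Since $N_L=0$, it follows that
$$\|N_\ell\|\le C\varepsilon\qquad\text{for all }\ell\text{ and }k.\tag{10}$$
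Finally, $W_\ell^+=U_\ell(B_\ell+hU_\ell^\top G_\ell)+N_\ell$, and so
$$B_\ell^+=(U_\ell^+)^\top U_\ell\,(B_\ell+hU_\ell^\top G_\ell)+(U_\ell^+)^\top N_\ell .\tag{11}$$
The singular values of $(U_\ell^+)^\top U_\ell$ lie in $[1-\|\Delta\Pi_\ell\|,1]$. The last term of (11) has norm at most $C\varepsilon\|\Delta\Pi_\ell\|$.

### B.2 Proof of Theorem 2

Here each $U_\ell$ is a unit vector $u_\ell$. Let $w_\ell=|W_\ell^\top u_\ell|$, and choose signs so that $W_\ell^\top u_\ell=w_\ell u_{\ell-1}$ for $\ell\ge2$. With $a_\ell=w_L\cdots w_{\ell+1}$ and $a_L=1$, formula (1) reads
$$S=\sum_{\ell=1}^La_\ell^2,\qquad E_\ell=\frac{a_\ell}S\,u_\ell r^\top,\qquad p_\ell=\frac{a_\ell^2|r|^2}{S^2},\qquad p_{\ell-1}=w_\ell^2p_\ell .$$
By (10), the bounds (5) and (6) hold with $w_\ell$ in place of either norm of $W_\ell$.

Let $\tau$ be the first iteration with $w_2\ge\eta$, capped at $k_*$. For $k<\tau$ we have $|f|\le\|X\|w_1\cdots w_L=\tilde O(\eta)$. Steps 1 to 3 show that $\tau=(1+o(1))T_\varepsilon$, which proves (a).

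**Step 1: the layers $\ell\ge3$.** By (3), there is a constant $c_0>0$ with $w_\ell(0)\ge2c_0\varepsilon$ for all $\ell\ge2$. Suppose that $k<\tau$ and that $w_\ell\ge c_0\varepsilon$ for all $\ell\ge3$. With $g_\ell=G_\ell^\top u_\ell$, identity (11) becomes
$$w_\ell^+u_{\ell-1}^+=\langle u_\ell^+,u_\ell\rangle(w_\ell u_{\ell-1}+hg_\ell)+N_\ell^\top\Delta u_\ell .\tag{12}$$

Fix $\ell\ge3$. Since $w_1\le Cw_\ell$, we have $|f|=\tilde O(w_1w_2w_\ell)=\tilde O(\eta w_\ell^2)$. By (4),
$$\langle u_{\ell-1},g_\ell\rangle=w_\ell\big(\xi_\ell+\tilde O(\eta)\big),\qquad\xi_\ell=w_\ell^{-2}\sum_{j<\ell}p_j\ge p_\ell .$$
The part of $g_\ell$ orthogonal to $u_{\ell-1}$ is $N_{\ell-1}Z_{\ell-2}E_\ell^\top u_\ell$, which is $O(\varepsilon w_\ell)$ by (8) and (10). So if $\Delta u_\ell=\tilde O(\eta)$, then (12) gives
$$w_\ell^+u_{\ell-1}^+=w_\ell(1+h\xi_\ell)\big(u_{\ell-1}+\tilde O(\eta)\big).$$
Downward induction from $\Delta u_L=0$ now shows that
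$$\Delta u_{\ell-1}=\tilde O(\eta),\qquad w_\ell^+\ge w_\ell(1+hp_\ell)\big(1-\tilde O(\eta)\big)\qquad(\ell\ge3).\tag{13}$$
Over $k_*$ iterations, the error factors multiply to $1-o(1)$. Hence $w_\ell\ge c_0\varepsilon$ persists, and (13) holds for all $k<\tau$.

For $k\le\tau$ and $\ell\ge3$, (13) gives $\sum_{j<k}\log(1+hp_\ell)\le\Lambda+O(\log\Lambda)$. In particular, $J_\ell=O(\Lambda)$. If also $\ell<L$, then
$$p_\ell\le\frac{|r|^2}S\le\frac C{1+w_L^2}\le\frac C{1+J_\ell},$$
so $\sum_{j<k}(hp_\ell)^2=O(\log\Lambda)$. We use $\log(1+x)\ge x-x^2$ for the upper bound and (9) for the lower bound, and obtain
$$J_\ell=\Lambda+O(\log^2\Lambda)\qquad\text{whenever }3\le\ell<L,\ k\le\tau\text{ and }w_\ell\ge\eta/2.\tag{14}$$

**Step 2: the two lowest layers.** Define
$$b=w_2u_1,\qquad v=\frac{W_1Xy}{|Xy|},\qquad\rho=\frac{|Xy|}{|y|},\qquad\gamma=h\rho\sqrt{p_2}\le1 .$$
We have $g_2=p_2b+\sqrt{p_2}\,W_1Xr/|r|$ and $G_1=\sqrt{p_2}\,b\,(Xr/|r|)^\top$. For $k<\tau$, we also have $r=y+\tilde O(\eta)$ and $\|W_1\|\le|b|+C\varepsilon$. Equations (12) and (13) thus yield
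$$b^+=(1+hp_2)b+\gamma v+\tilde O(\eta)(|b|+\varepsilon),\qquad v^+=v+\gamma\big(1+\tilde O(\eta)\big)b .$$

Compare this with the scalar recursion
$$\beta^+=(1+hp_2)\beta+\gamma\nu,\qquad\nu^+=\nu+\gamma\beta,\qquad\beta(0)=\nu(0)=\varepsilon,$$
which satisfies $\varepsilon\le\nu\le\beta$ because $\gamma\le1$. The quantity $\max\{1,|b|/\beta,|v|/\nu\}$ grows by a factor of at most $1+\tilde O(\eta)$ per iteration, so it stays bounded. Consequently, $\min\{\phi^\top b/\beta,\ \phi^\top v/\nu\}$ decreases by at most $\tilde O(\eta)$ per iteration. By (3), it starts from a positive constant. Hence $w_2\asymp\beta+\nu$ for $k\le\tau$.

Each iteration multiplies $\beta+\nu$ by a factor between $1+\gamma$ and $1+\gamma+hp_2$. Put $\Gamma=\sum_{j<k}\gamma(j)$ and note that $\gamma^2=h\rho^2\Delta J_2$. For $k\le\tau$, we obtain
$$\Gamma\le2\log(w_2/\varepsilon)+C=O(\Lambda),\qquad\log(w_2/\varepsilon)=\Gamma+O(1+J_2).\tag{15}$$
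Moreover, for $k<\tau$,
$$\gamma=\frac{\rho S}{|r|a_2}\,\Delta J_2\ge c\,a_2\,\Delta J_2 .\tag{16}$$

Once $J_2\ge1$, (6) gives $w_3^2\ge J_2/2$. If $L\ge4$, then (14) also gives $J_3\ge\Lambda/2$, and therefore $a_2\ge c\sqrt{\Lambda J_2}$. If $L=3$, then $a_2\ge c\sqrt{J_2}$. Summing (16), with $\Delta J_2\le1$, and comparing with (15) yields
$$J_2(\tau)=O(\Lambda^{1/3})\ \text{ if }L\ge4,\qquad J_2(\tau)=O(\Lambda^{2/3})\ \text{ if }L=3.\tag{17}$$
In addition, $J_1(\tau)\le\eta^2J_2(\tau)=o(1)$.

**Step 3: counting iterations.** We have $h|r|^2=S\sum_m\Delta J_m$ and $a_\ell^2\Delta J_m=a_m^2\Delta J_\ell$. Hence
$$(1+o(1))\,h|y|^2\tau=\sum_{k<\tau}\Big(\sum_\ell a_\ell^2\,\Delta J_\ell+2\sum_{m<\ell}a_\ell^2\,\Delta J_m\Big).\tag{18}$$

*The case $L\ge4$.* By (6), $w_\ell^2=O(\Lambda)$ for all $\ell$, and $w_3^2=O(\Lambda^{1/3})$. The terms of (18) with $\ell\ge4$ sum to $O(\Lambda^{L-3})$. By (17), the terms with $\ell\le3$ that involve $\Delta J_1$ or $\Delta J_2$ sum to $O(\Lambda^{L-3+2/3})$. What remains is $\sum_{k<\tau}a_3^2\Delta J_3=O(\Lambda^{L-2})$.

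It follows that $\tau<k_*$, so $w_2(\tau)\ge\eta$. By (5) and (14), $J_3(\tau)=\Lambda+o(\Lambda)$. The iterations with $J_3<1$ contribute $O(\Lambda^{L-3})$ to the remaining sum. At all other iterations, (6) shows that (14) applies to the layers $4\le\ell<L$. Using (6) again,
$$w_\ell^2=2\big(J_3+(\ell-4)\Lambda\big)+o(\Lambda)\qquad(4\le\ell\le L),$$
uniformly in $k$. Thus $\Lambda^{2-L}\sum_{k<\tau}a_3^2\Delta J_3$ is, up to $o(1)$, a Riemann sum for $c_L$ in the variable $u=J_3/\Lambda$, with mesh at most $1/\Lambda$. This proves $\tau=(1+o(1))T_\varepsilon$.

*The case $L=3$.* Now $a_3=1$ and $a_2^2=w_3^2=2J_2+O(1)$, so the right-hand side of (18) equals $J_2(\tau)^2+O(\Lambda)$. Again $\tau<k_*$, and (15) and (17) give $\Gamma(\tau)=\Lambda+o(\Lambda)$. By (16),
$$\gamma=(1+o(1))\,\frac\rho{|y|}\,(w_3+w_3^{-1})\,\Delta J_2 .$$
By (13), the terms $w_3^{-1}\Delta J_2=hp_3w_3\le\Delta w_3+\tilde O(\eta)$ sum to $O(\Lambda^{1/3})$. The terms $w_3\Delta J_2$ sum to $\frac13(2J_2(\tau))^{3/2}+O(\Lambda^{2/3})$. Therefore
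$$(2J_2(\tau))^{3/2}=(1+o(1))\,\frac{3|y|^2\Lambda}{|Xy|},$$
and $\tau=(1+o(1))T_\varepsilon$ follows.

In both cases, monotonicity of $F$ gives $2hkF(k)\le\sum_\ell J_\ell(k)=O(\Lambda)$ for $k\le\tau$. Since $\tau\asymp T_\varepsilon$ and $F$ does not increase after $\tau$, this proves (c).

**Step 4: the transition.** By (7), $\operatorname{Tr}H(\tau)\ge\eta^3$. As $H$ is non-decreasing and $\|W_2\|_F^2\ge\operatorname{Tr}H-C\varepsilon^2$, (5) gives $w_\ell\ge\eta^2$ for all $\ell\ge2$ and all $k\ge\tau$. Together with (6), this shows that $w_\ell^2\ge(J_{\ell-1}+\eta^4)/3$.

Since $\Delta J_{\ell-1}=hp_\ell w_\ell^2$, each iteration multiplies $J_{\ell-1}+\eta^4$ by at least $1+hp_\ell/3$. Consequently,
$$J_\ell(k)-J_\ell(\tau)\le6\log\big(1+J_{\ell-1}(k)\big)+24\log^2\Lambda\qquad(\ell\ge2,\ k\ge\tau).\tag{19}$$

Let $\tau'\in(\tau,\infty]$ be the first iteration with $J_1\ge\log^2\Lambda$. For $\tau\le k\le\tau'$, upward induction in (19) shows that $J_\ell(k)-J_\ell(\tau)=O(\log^2\Lambda)$ for every $\ell$. By monotonicity of $F$, we get $(k-\tau)F(k)=O(\log^2\Lambda)$. By (6) and (17), we get $S=O(T_\varepsilon\Lambda^{-2/3}\log^2\Lambda)$. Since $|r|^2=2SF$,
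$$|r(k)|^2\le\frac{T_\varepsilon\,\Lambda^{-1/2}}{k-\tau}\qquad(\tau<k\le\tau').\tag{20}$$

**Step 5: the final phase.** For $k\ge\tau'$ and $\ell\ge2$, we have $w_\ell^2\ge J_1/2\ge\frac12\log^2\Lambda$ and $w_\ell^+\le w_\ell+1$. Hence $S^+\le(1+o(1))S$ and $\|E_\ell\|\le C|r|/\sqrt{J_1S}$.

By (1), the number $|Pr^+|^2/(2S^+)$ is the energy of $\theta^+$ for the target $YP$. Bounding it with the activities $Z_\ell P$ gives
$$\frac{|Pr^+|}{\sqrt{S^+}}\le\sum_\ell\|E_\ell(I-hZ_{\ell-1}^\top Z_{\ell-1})P\|_F\le(1-h\mu)\frac{|Pr|}{\sqrt S}+\frac{C|r|}{\sqrt{J_1S}} .$$
As $|r|\le|Pr|+|y|$, we conclude that
$$|Pr^+|\le(1-h\mu/2)\,|Pr|+C/\sqrt{J_1}\qquad(k\ge\tau').\tag{21}$$

Now let $k\ge(1+\kappa)T_\varepsilon$, so that $k-\tau\ge\kappa T_\varepsilon/2$. If $k\le\tau'$, then (20) gives $|r(k)|=o(1)$. If $k>\tau'$, there are two possibilities. Either $\tau'-\tau\ge\kappa T_\varepsilon/4$, and then $|r(\tau')|=o(1)$ by (20). Or $k-\tau'\ge\kappa T_\varepsilon/4$, while $|r(\tau')|^2\le T_\varepsilon$. In both cases (21) gives $|Pr(k)|=o(1)$, uniformly in $k$. Since $Pr=Py-f$, this is the first claim of (b).

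Finally, fix a small $\varepsilon$ and let $k\to\infty$. If $J_1\to\infty$, then $Pr\to0$ by (21). Otherwise, all $J_\ell$ and $S$ stay bounded by (19) and (6), so $\sum_k|r|^2<\infty$. ∎

### B.3 Proof of Theorem 3

In this subsection, all iterations and stopping times are capped at $k_*$. Write $K_\ell=U_\ell^\top E_\ell E_\ell^\top U_\ell$, so that $\operatorname{Tr}K_\ell=p_\ell$. The first part of the next lemma is a variant of the elliptical potential argument (see Abbasi-Yadkori et al., 2011).

**Lemma 5.** *Let $\ell\ge2$ and $t\le k_*$.*

*(a) Suppose $V\in\mathbb R^{d_{\ell-1}\times q}$ has orthonormal columns and, for all $k\ge t$,*
$$(B_\ell V)^\top B_\ell V\succeq\Sigma:=c\varepsilon^2I+\tfrac12V^\top\big(D_{\ell-1}-D_{\ell-1}(t)\big)V .$$
*Then $J_\ell(k_*)-J_\ell(t)=O(\Lambda)$.*

*(b) Suppose $m=\lambda_q(D_{\ell-1}(t))$ satisfies $m/\varepsilon^2\to\infty$. Then $J_\ell(k_*)-J_\ell(t)=O(\Lambda)$. Further, for $k\ge t$,*
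$$\sigma_q(B_\ell)^2\ge m/2,\qquad\|\Pi_{\ell-1}-\Pi_{\ell-1}(t)\|\le C\varepsilon/\sqrt m .$$

*Proof.* (a) The square matrix $Q=B_\ell V$ satisfies $Q\Sigma^{-1}Q^\top\succeq I$. Since $E_{\ell-1}=B_\ell^\top U_\ell^\top E_\ell$, Lemma 1(b) gives $\Sigma^+\succeq\Sigma+\frac h2Q^\top K_\ell Q$. Hence $\det\Sigma^+\ge(1+hp_\ell/2)\det\Sigma$. The claim follows because $|\log\det\Sigma|=O(\Lambda)$ throughout.

(b) Let $V$ consist of the top $q$ eigenvectors of $D_{\ell-1}(t)$. By (10),
$$B_\ell^\top B_\ell\succeq D_{\ell-1}-C\varepsilon^2I\succeq mVV^\top+\big(D_{\ell-1}-D_{\ell-1}(t)\big)-C\varepsilon^2I .$$
This gives the hypothesis of (a) and the bound on $\sigma_q(B_\ell)$. A unit vector $x$ with $\Pi_{\ell-1}x=0$ has $B_\ell x=0$, so $|V^\top x|^2\le C\varepsilon^2/m$. Thus $\|\Pi_{\ell-1}-VV^\top\|\le C\varepsilon/\sqrt m$ at every iteration $k\ge t$. ∎

We now prove the theorem. Since $d_1\ge d_0+q$, for almost every $\bar\theta$ there is a matrix $V_0\in\mathbb R^{d_1\times q}$ with orthonormal columns such that $\bar W_1^\top V_0=0$ and $\bar W_{L:2}V_0$ is invertible. Note that
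$$W_{L:\ell+1}=A_\ell U_\ell^\top,\qquad A_\ell=(B_LU_{L-1})\cdots(B_{\ell+1}U_\ell),$$
and that $B_jU_{j-1}$ has the same singular values as $B_j$. At initialization, it follows that $\sigma_q(B_2V_0)\ge c\varepsilon$ and $\sigma_q(B_\ell)\ge c\varepsilon$ for $\ell\ge3$.

**Step 1: the induction.** For $\ell\ge3$, let $t_\ell$ be the first iteration with $J_\ell\ge\Lambda/8$. Let $t_2$ be the first iteration with $J_3\ge\Lambda/4$. By (5) and (9),
$$\|W_j\|\le C\varepsilon^{3/4}\qquad\text{for }k\le t_\ell\text{ and }j\le\max\{\ell,3\}.\tag{22}$$
Since $p_{j-1}\le\|W_j\|^2p_j$, this implies $t_L\le\dots\le t_2$. We prove the following statement for $\ell=L,\dots,3$.

> $(\mathcal H_\ell)$ We have $t_\ell\asymp\Lambda^{L-\ell+1}$, and $\Pi_\ell-\Pi_\ell(0)=\tilde O(\varepsilon^{1/2})$ for all $k$. For every $j>\ell$, we have $J_j(k_*)=O(\Lambda)$, and $\sigma_q(B_j)^2\ge c\Lambda$ for $k\ge t_\ell$.

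Statement $(\mathcal H_L)$ holds because $\Pi_L=I$ and $p_L=\|Y\|_F^2+o(1)$ until $t_L$. Assume $(\mathcal H_\ell)$ for some $\ell\ge3$. For $k<t_{\ell-1}$, equations (8), (11) and (22) give
$$B_\ell^+=(U_\ell^+)^\top U_\ell\,(I+hK_\ell)B_\ell+\tilde O(\varepsilon^{3/2}).$$
Hence $\sigma_q(B_\ell)\ge c\varepsilon$ until $t_{\ell-1}$. In each such iteration, the singular values of $B_\ell^+$ agree with those of $(I+hK_\ell)B_\ell$ up to factors $1+\tilde O(\varepsilon^{1/2})$. The projection $\Pi_{\ell-1}$ onto the row space of $B_\ell$ moves by $\tilde O(\varepsilon^{1/2})$. Since $\det(I+hK_\ell)\ge1+hp_\ell$, taking the product of the singular values also yields $J_\ell(t_{\ell-1})=O(\Lambda)$.

**Step 2: growth within a stage.** Let $t_\ell\le k\le t_{\ell-1}$. All $J_j$ are $O(\Lambda)$ here. For $j<\ell$, this follows from the definition of $t_{\ell-1}$ and (22). By (6) and $(\mathcal H_\ell)$, every singular value of $A_\ell$ is of order $\Lambda^{(L-\ell)/2}$. Separating the terms with indices $\ell$ and $\ell-1$ in $S$ gives
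$$S=A_\ell(I+B_\ell B_\ell^\top+\Xi)A_\ell^\top,\qquad\|\Xi\|=O(1/\Lambda).$$
Therefore $U_\ell^\top E_\ell=(I+B_\ell B_\ell^\top+\Xi)^{-1}A_\ell^{-1}R$. Since $R=Y+o(1)$ and $Y$ has rank $q$,
$$c\lambda(I+B_\ell B_\ell^\top)^{-2}\preceq K_\ell\preceq C\lambda(I+B_\ell B_\ell^\top)^{-2},\qquad\lambda=\Lambda^{\ell-L}.\tag{23}$$

Put $\chi(x)=x/(1+x)^2$. By (23), the matrix $B_\ell^\top(I+hK_\ell)^2B_\ell-B_\ell^\top B_\ell$ lies between two positive multiples of $\lambda\,\chi(B_\ell^\top B_\ell)$. Let $x_i=\sigma_i(B_\ell)^2$. By Weyl's inequality, and up to factors $1+\tilde O(\varepsilon^{1/2})$,
$$x_q^+\ge x_q+c\lambda\chi(x_q),\qquad(x_1^+)^2\le x_1^2+C\lambda .$$
The first inequality raises $\log x_q+x_q^2$ by at least $c\lambda$ per iteration. At $t_\ell$ we have $x_q\ge c\varepsilon^2$ and $x_1=o(1)$, so
$$\log x_q+x_q^2\ge c\lambda(k-t_\ell)-2\Lambda-C,\qquad x_1^2\le C\lambda(k-t_\ell)+o(1).\tag{24}$$

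Suppose $\ell\ge4$. Since $x_q=O(\Lambda)$, the first bound in (24) gives $t_{\ell-1}-t_\ell=O(\Lambda^2/\lambda)$, so $t_{\ell-1}<k_*$. At $t_{\ell-1}$, (6) gives $x_1\ge c\Lambda$. The second bound then gives $t_{\ell-1}-t_\ell\ge c\Lambda^2/\lambda$, and the first in turn gives $x_q\ge c\Lambda$. As $\|W_{\ell-1}\|=o(1)$, we obtain $\lambda_q(D_{\ell-1}(t_{\ell-1}))\ge c\Lambda$. Lemma 5(b) and Step 1 now yield $(\mathcal H_{\ell-1})$.

In particular, $t_3\asymp\Lambda^{L-2}$. Until then, $\|W_{L:1}X\|=\tilde O(\varepsilon^{9/4})$ by (22). This is the first claim of the theorem.

Suppose now $\ell=3$. Then $\|B_3\|=o(1)$ until $t_2$, so (23) gives $p_3\asymp\lambda$ and $t_2-t_3\asymp\Lambda/\lambda$. By (24), $x_q(t_2)\ge\varepsilon^{2-2a}$ for a constant $a\in(0,1/2)$. Until $t_2$ we have $\|G_2\|\le\|E_2\|\|Z_1\|=O(\varepsilon^{3/2})$, so $\|W_2(t_2)\|=O(\varepsilon)$. Thus $\lambda_q(D_2(t_2))\ge\varepsilon^{2-2a}/2$. Lemma 5(b) and Step 1 give
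$$J_3(k_*)=O(\Lambda),\qquad\Pi_2-\Pi_2(0)=\tilde O(\varepsilon^a)\quad\text{for all }k\le k_*.\tag{25}$$

**Step 3: the two lowest layers.** Fix $k\le k_*$ and a vector $x$ in the range of $V_0$. Put $\zeta^2=\varepsilon^2|x|^2+x^\top H(k)x$. By (7), $|W_2(j)x|=\tilde O(\zeta)$ for all $j\le k$. Each increment $\Delta W_2(j)x$ lies in the range of $\Pi_2(j)$. By (25), it follows that $N_2(k)x=N_2(0)x+\tilde O(\varepsilon^a\zeta)$, and so
$$|N_2(k)x|^2\le|N_2(0)x|^2+o(\zeta^2).$$
Since $W_1(0)^\top x=0$, we also have $|W_2(k)x|^2\ge x^\top D_1(k)x=|W_2(0)x|^2+x^\top H(k)x$. Subtracting the two inequalities gives
$$|B_2(k)x|^2\ge|B_2(0)x|^2+x^\top H(k)x-o(\zeta^2)\ge c\varepsilon^2|x|^2+\tfrac12x^\top H(k)x .$$
Lemma 5(a), with $t=0$ and $V=V_0$, shows that $J_2(k_*)=O(\Lambda)$.

Since $Y=YP$, we have $\|G_1\|_F^2\ge\mu p_1$, so $J_1=O(1)$ by Lemma 1(a). Now (6) gives $\|W_2\|=O(1)$ and $\|W_\ell\|^2=O(\Lambda)$ for $\ell\ge3$. Hence $\|S\|=O(\Lambda^{L-2})$. Finally, $2hkF(k)\le\sum_\ell J_\ell=O(\Lambda)$ and $\mathcal L\le\|S\|F$, which proves the second claim. ∎

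## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4

All constants in this proof are absolute. Write $w_\ell$ for the scalar weights, $f=w_1\cdots w_L$ and $r=1-f$.

*Backpropagation.* All weights stay equal and follow $w^+=w+h(1-w^L)w^{L-1}$. Before $T_{\rm BP}$, the increments are at least $h\varepsilon^{L-1}/2$. While $w\le(1+1/L)\varepsilon$, they are at most $eh\varepsilon^{L-1}$, and $f<1/2$. Hence $\varepsilon^{2-L}/(eL)\le hT_{\rm BP}\le3\varepsilon^{1-L}$, which proves the first claim.

*Predictive coding.* Set
$$\omega=\log(L\Lambda),\qquad m_*=\frac{2L\Lambda}{2\Lambda+\omega},\qquad\Theta=m_*\omega=2(L-m_*)\Lambda .$$
We must show that $\log(hT)=(1+o(1))\Theta$ for $T=T_{\rm PC}$. Since $\Lambda\ge\log2$ and $\omega\le\log L+\Lambda$, we have $m_*\ge cL/\log L$. Consequently, $\omega=o(\Theta)$ and $\Lambda+\omega=o(m_*\Lambda)$.

Lemma 1 applies with $M=1$ and $\delta=0$. Together with (4), it gives
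$$w_{\ell+1}^2\ge w_\ell^2+J_\ell,\qquad\Delta w_\ell=\frac h{w_\ell}\Big(\frac{fr}S+\sum_{j<\ell}p_j\Big).\tag{26}$$
Until $T$, the weights are therefore positive, non-decreasing in $k$, and ordered as $w_1\le\dots\le w_L$. For $k<T$ we have $r>1/2$ and $w_1<1$.

Let $k\le T$ and $s=\sum_\ell J_\ell$. By Lemma 1(a), $J_1\le1$. For $\ell\ge2$, (26) gives $w_\ell^+\ge(1+hp_\ell)w_\ell$, so
$$J_\ell\le2\log(w_\ell/\varepsilon).\tag{27}$$
By Lemma 1(c), $w_L^2\le2s+5$. Hence $s\le1+2L\Lambda+L\log(2s+5)$. Both $s$ and $w_L^2$ are therefore at most $\bar s=CL(\Lambda+\log L)$, and $\log\bar s=(1+o(1))\omega$.

Finally, put $Q=\prod_\ell\max\{1,w_\ell^2\}$. For $k<T$, the ordering of the weights gives $Q\le S\le LQ$.

*Upper bound.* Let $k<T$, and let $m$ be the number of weights that are at least $1$. Then $Q\le\bar s^{\,m}$ and $Q\,\varepsilon^{2(L-m)}\le f^2\le1$. Thus
$$\log Q\le\min\{m\log\bar s,\ 2(L-m)\Lambda\}\le\frac{2L\Lambda\log\bar s}{2\Lambda+\log\bar s}=(1+o(1))\Theta .$$
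Since $\Delta s=hr^2/S\ge h/(4LQ)$, we obtain $hT\le4L\bar s\exp((1+o(1))\Theta)$, as required.

*Lower bound.* For $k<T$, the bracket in (26) is at most $r/S\le1/Q$. A weight below $1/2$ cannot exceed $1$ after one iteration, and every other weight increases by at most $2h/Q$. Hence $Q^+\le Q(1+2h/Q)^{2L}\le Q+8Lh$, and
$$hT\ge\frac{Q(k)-1}{8L}\qquad\text{for all }k\le T.$$
It suffices to find one iteration at which $\log Q\ge(1-o(1))\Theta$.

Let $T_0\le T$ be the first iteration with $f\ge f_0=\varepsilon^2/(100L\bar s)$. Suppose that $k<T_0$ and $w_\ell^2\le\varepsilon$. Then $\sum_{j<\ell}p_j\le2w_\ell^2p_\ell$, since $p_{j-1}=w_j^2p_j$ and $\varepsilon\le1/2$. Also $hr/S\le2\Delta s$. So (26) gives
$$\Delta\log w_\ell\le2\Delta J_\ell+\frac{\Delta s}{50L\bar s}.$$
Summing, we find that at $T_0$,
$$\min\{\log(w_\ell/\varepsilon),\ \Lambda/2\}\le2J_\ell+\frac1{50L}.\tag{28}$$

From now on, all quantities are evaluated at $T_0$, and $m$ is the number of layers with $w_\ell^2>\varepsilon$. These are the top $m$ layers, and (28) gives $J_\ell\ge\Lambda/5$ for each of them. By (26), $w_{L-m+1+i}^2\ge i\Lambda/5$ for $0\le i<m$. If $m\ge2$, it follows that
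$$\log Q\ge(m-1)\log\frac{(m-1)\Lambda}{5e}.\tag{29}$$

The other layers satisfy $J_{\ell-1}\le J_\ell/2$. By (27) and $J_1\le1$, the highest of them has $J_\ell\le\max\{1,\Lambda\}$. So (28) gives $\sum_{\ell\le L-m}\log(w_\ell/\varepsilon)=O(\Lambda)$. Since $f_0^2\le f^2\le Q\prod_{\ell\le L-m}w_\ell^2$,
$$\log Q\ge2(L-m)\Lambda-O(\Lambda+\omega).\tag{30}$$

Fix $\kappa\in(0,1)$. If $m\ge(1-\kappa)m_*$, then (29) and $m_*\ge cL/\log L$ give $\log Q\ge(1-\kappa-o(1))\Theta$. Otherwise, (30) gives $\log Q\ge\Theta+2\kappa m_*\Lambda-O(\Lambda+\omega)\ge\Theta$ for large $L$. As $\kappa$ is arbitrary, the proof is complete. ∎
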